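\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\strip}{\textsc{Strip Cover}\xspace}
\newcommand{\sosc}{\textsc{OnceSC}\xspace}
\newcommand{\sosclong}{\textsc{Set Once Strip Cover}\xspace}
\newcommand{\rr}{\textsc{RoundRobin}\xspace}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Divide and Cover:\\
Beating Round Robin for Set Once Strip Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \sosclong, $n$ sensors must keep an interval covered for as long as
possible. Each sensor receives one radius and one activation time, and
spends energy at a rate equal to its radius. Bar-Noy, Baumer and Rawitz
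proved that \rr is a $\frac32$-approximation, both for this problem and
for \strip, where radii may be reset. They asked for better ratios and
for the complexity of \strip. We give a polynomial-time
$\frac{13}{9}$-approximation for \sosclong with arbitrary batteries.
The ratio improves to $1+\eps$, for any fixed $\eps>0$, if every sensor
holds a sufficiently small share of the total charge, or if the
batteries are within a constant factor of each other. We also prove
that \strip is NP-hard and has a fully polynomial-time approximation
scheme.
\end{abstract}

\noindent\textbf{Keywords}: sensor scheduling, strip cover, network
lifetime, approximation algorithms.

\section{Introduction}

A sensor that watches a long stretch of a line soon runs out of energy,
while one that watches a short stretch depends on its neighbors to stay
awake. The \sosclong problem (\sosc) asks for the best compromise when
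each sensor can be given only one instruction.

The input consists of rational locations $x_1,\dots,x_n\in[0,1]$ and
rational batteries $b_1,\dots,b_n>0$. A sensor with radius $\rho_i>0$
and activation time $\tau_i$ covers $[x_i-\rho_i,x_i+\rho_i]$ during
$[\tau_i,\tau_i+b_i/\rho_i]$. We want to maximize the \emph{lifetime},
the largest $T$ such that $[0,1]$ is covered throughout $[0,T]$.

\paragraph*{Motivation.}
The problem models the surveillance of a barrier by sensors that can be
neither moved nor recharged. The \rr algorithm lets each sensor in turn
watch the whole barrier. To outlast it, sensors must work side by side.
This is difficult because a battery cannot be divided among several
radii, so partners may die at very different times.

\paragraph*{Models.}
Our main subject is \sosc. We also study \strip, in which a sensor may
change its radius finitely many times. In both models, energy is spent
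at a rate equal to the radius.

\paragraph*{Related work.}
Bar-Noy, Baumer and Rawitz~\cite{BBR} introduced \sosc and proved it
NP-hard. Their main theorem is that \rr has approximation ratio exactly
$\frac32$ for \sosc, and likewise for \strip. They showed that duty
cycle algorithms cannot beat this ratio, and left open both better
ratios and the NP-hardness of \strip. To our knowledge, $\frac32$ has
remained the best published ratio for both problems. Poss and
Rawitz~\cite{PR} proved that \sosc is strongly NP-hard, and studied
variants with prescribed radii or superlinear energy consumption.

Running \rr on subintervals is an idea of Bar-Noy and Baumer~\cite{BB},
who analyzed it for unit batteries at random locations. For unit
batteries there is also a $\frac{35}{24}$-approximation of the best
\emph{duty cycle} schedule~\cite{Guards}, which is a weaker benchmark
than ours. Fan et al.~\cite{Fan} gave a fully polynomial-time
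approximation scheme (FPTAS) for finding a single cover of minimum
total radius. Bagaria et al.~\cite{BPV} expressed preemptive lifetime
on a line, with fixed ranges, as a maximum flow.

\paragraph*{Our results.}
We show that \strip is NP-hard (Section~\ref{sec:hard}). Our main
result is a $\frac{13}{9}$-approximation algorithm for \sosc
(Section~\ref{sec:teams}). It divides the sensors into three teams, of
which one covers the whole interval and the other two share it. As
in~\cite{BBR}, the analysis slices a given schedule in time and uses
the convexity of $1/r$. The new step is to extract information from the
failure of one and of two teams: it constrains the means and variances
of certain boundaries in the given schedule, and these constraints
make three teams succeed.

Section~\ref{sec:schemes} gives an FPTAS for \strip. It also gives
\sosc schedules whose lifetime is at least $1-\eps$ times the \strip
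optimum, less $2^{O(1/\eps)}\max_i b_i$. This yields an approximation
scheme for \sosc when the batteries are within a constant factor of
each other, and in particular for unit batteries.

\section{Preliminaries}

\paragraph*{Problems.}
A \strip schedule consists of step functions $\rho_i(t)\ge0$, each with
finitely many steps, such that $\int\rho_i(t)\,dt\le b_i$. Let $\opt$
and $\opt^*$ be the suprema of the lifetimes in \sosc and \strip,
respectively. Radii above $1$ are never needed. We write
$B=\sum_i b_i$, $b_{\max}=\max_i b_i$ and $z^+=\max\{z,0\}$.

\paragraph*{Round Robin.}
To cover $J=[p,q]$, where $p<q$, a sensor at $x$ needs radius
$r_J(x)=\max\{x-p,q-x\}$. By taking turns, the sensors of a set $S$
cover $J$ for time
\[
\RR_J(S)=\sum_{i\in S}\frac{b_i}{r_J(x_i)}.
\]

\paragraph*{Maximum lifetime.}
The lengths of the active ranges sum to at least $1$ at every covered
moment, and $r_{[0,1]}\le1$ on $[0,1]$. Hence, as noted in~\cite{BBR},
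\[
B\le\opt\le\opt^*\le2B.
\]
A schedule has lifetime $2B$ exactly when it exhausts all batteries
during its lifetime and, at all but finitely many moments of it, the
active ranges \emph{tile} $[0,1]$. This means that their union is
$[0,1]$ and their interiors are disjoint.

\section{Strip Cover Hardness Result}
\label{sec:hard}

The reduction for \sosc in~\cite{BBR} encodes \textsc{Partition} in
indivisible batteries. Batteries are divisible in \strip, so we encode
it in the locations.

\begin{theorem}
It is NP-hard to decide whether a \strip instance has a schedule of
lifetime $2B$.
\end{theorem}

\begin{proof}
Given positive integers $y_1,\dots,y_n$, \textsc{Partition} asks for
signs $\sigma_k\in\{\pm1\}$ with $\sum_k\sigma_ky_k=0$. Put
\[
Y=\sum_k y_k,\qquad W=3Y,\qquad m=4^{n+2}W,\qquad
A=W\sum_{k=1}^n(-1)^{n-k}4^k,
\]
so that $0<A\le m/16$. We build an instance on $[0,2m]$. Dividing all
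locations and batteries by $2m$ normalizes it.

\emph{Stage} $k$ has two \emph{left} sensors at $4^kW\pm y_k$, together
with their mirror images about $m$. A left sensor at $z$ and its mirror
image both have battery $z$. There are also three \emph{central}
sensors: two at $m\pm A$ with battery $m-A$ each, and one at $m$ with
battery $2nm$. We show that tilings can exhaust all batteries if and
only if the signs exist.

Suppose the signs exist. Let $z_k=4^kW+(-1)^{n-k}\sigma_ky_k$, let
$F_0=0$, and let $F_k=2z_k-F_{k-1}$. Since $z_k>2z_{k-1}$ for $k\ge2$,
induction shows that $[F_{k-1},F_k]$ has center $z_k$ and radius in
$(0,z_k]$. Moreover $F_n=2A$, so the sensor at $m+A$ completes a tiling
with radius $m-A$. Run this tiling for one time unit, and its mirror
image for another. This exhausts the sensors at $m\pm A$.

Each left sensor $z$ now has the same charge as its mirror image. Run
the two with radius $z$, and the sensor at $m$ with radius $m-2z$,
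until the pair is exhausted. This takes at most one time unit for each
of the $2n$ pairs, so the battery at $m$ suffices. Spend what remains
of it with radius $m$.

Conversely, suppose tilings exhaust all batteries, and take a tiling
that uses the sensor at $m+A$. A tile centered at $z$ lies in $[0,2z]$.
Hence the first left sensor used in stage $k$, if there is one, has
radius at least
\[
(4^kW-Y)-2(4^{k-1}W+Y)\ge3Y>2y_k,
\]
and the other left sensor of that stage is not used. The same holds for
the mirror images. All left tiles lie in $[0,m/4]$, so the first
central tile has radius at least $11m/16>2A$ and is the only central
tile.

Write this tile as $[F,2m-F']$. Its center is $m+A$, so $A=(F-F')/2$.
Here $F/2$ is an alternating sum of the locations of the left sensors
used, and $F'/2$ is the analogous sum on the right, measured from $2m$.
Thus
\[
A=W\sum_k c_k4^k+\eta,
\]
where each sensor used in stage $k$ contributes $\pm1$ to $c_k$ and
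$\pm y_k$ to $\eta$. Since $|\eta|\le2Y<W$ and $W$ divides $A$, we have
$\eta=0$ and $\sum_k(c_k-(-1)^{n-k})4^k=0$. The coefficients in this
sum lie in $[-3,3]$, and the lowest nonzero one would have to be
divisible by $4$. So they all vanish. Each $c_k$ is therefore odd,
exactly one sensor is used in each stage, and $\eta=0$ provides the
signs.
\end{proof}

\section{Three Teams}
\label{sec:teams}

A \emph{three-team schedule} is given by a point $p\in(0,1)$ and a
partition of the sensors into possibly empty sets $L,M,R$. First the
sensors of $M$ take turns covering $[0,1]$. Then those of $L$ take
turns covering $[0,p]$, while those of $R$ take turns covering $[p,1]$.
The lifetime is at least the \emph{value}
\[
\RR_{[0,1]}(M)+\min\{\RR_{[0,p]}(L),\,\RR_{[p,1]}(R)\}.
\]
The teams $L$ and $R$ replace their sensors at unrelated times, which
is how they escape the duty cycle lower bound of~\cite{BBR}.

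\begin{theorem}
\label{thm:structure}
Let $\gamma=1.4444$. If an instance has a \sosc schedule of lifetime
$T$, then it has a three-team schedule of value at least $T/\gamma$.
\end{theorem}

All decimals in this section are exact; in particular
$\gamma<\frac{13}{9}$. For the proof, scale the batteries so that
$T=1$, put $c=1/\gamma<0.69233$, and assume that
\begin{equation}
\label{eq:assume}
\text{every three-team schedule has value less than $c$.}
\end{equation}
We first bound what a team can achieve in terms of the given schedule.
We then apply \eqref{eq:assume} to one team and to two teams, and use
the resulting inequalities to construct three teams that contradict it.

\subsection{Cutting the Schedule into Pieces}

Let $I_i=[x_i-\rho_i,x_i+\rho_i]\cap[0,1]$, and let $y_i$ and $h_i>0$
be its midpoint and half-length. Choose a time $t\in[0,1]$ uniformly at
random. Among the intervals active at $t$, take a minimal subfamily
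covering $[0,1]$, by a rule that depends only on the active set. None
of its intervals contains another, so their left endpoints, midpoints
and right endpoints are in the same order. Cutting $[0,1]$ at the right
endpoints gives each chosen sensor $i$ a \emph{piece} of positive
length inside $I_i$. The pieces appear in the order of the $y_i$.

\begin{lemma}
\label{lem:team}
Let $J\subseteq[0,1]$ be an interval of positive length containing $0$
or $1$, and let $S$ be a set of sensors. Let $f$ be convex and
$1$-Lipschitz on $[0,1]$, with $f(y_i)=r_J(y_i)$ for all $i\in S$. If
$W$ is the union of the pieces of $S$ at time $t$, then for every step
function $\mu=\mu(t)$,
\[
\RR_J(S)\ge\E\Big[\,2\mu|W|-\mu^2\int_W2f(z)\,dz\Big].
\]
\end{lemma}

\begin{proof}
Suppose $i\in S$ has a piece $P$, with midpoint $m$ and half-length
$\ell$. Put $\delta=|x_i-y_i|$ and $\delta'=|y_i-m|$. Then
$\rho_i\ge h_i+\delta$ and $h_i\ge\ell+\delta'$. Since
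$I_i\subseteq[0,1]$ and $J$ contains $0$ or $1$, we have
$f(y_i)=r_J(y_i)\ge h_i$. Both $r_J$ and $f$ are $1$-Lipschitz, so
\[
\frac{\rho_i}{r_J(x_i)}
\ge\frac{h_i+\delta}{f(y_i)+\delta}
\ge\frac{h_i-\delta'}{f(y_i)-\delta'}
\ge\frac{\ell}{f(m)},
\]
and all denominators are positive. The inequality
$1/r\ge4\mu-4\mu^2r$, valid for $r>0$, and the convexity of $f$ give
\[
\frac{\ell}{f(m)}\ge4\mu\ell-4\mu^2\ell f(m)
\ge2\mu|P|-\mu^2\int_P2f(z)\,dz.
\]
Sum over the pieces and take expectations, using
$b_i\ge\rho_i\Pr[i\text{ has a piece}]$.
\end{proof}

\subsection{Analysis of One and Two Teams}

Let $S=\{i:y_i\le\frac12\}$ and let $S'$ be its complement. Their
pieces form intervals $[0,U]$ and $[U,1]$, for a random variable $U$.
Put $Q=\E(U-\frac12)^2$.

\begin{lemma}
\label{lem:one}
$Q<0.0217$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:team} with $J=[0,1]$, to $S$ with $f(z)=1-z$ and
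$\mu=1/(2-U)$, and to $S'$ with $f(z)=z$ and $\mu=1/(1+U)$. The
schedule with all sensors in $M$ has value at least
\[
\E\Big[\frac{U}{2-U}+\frac{1-U}{1+U}\Big]
=\frac23+\frac83\,\E\,\frac{(U-\frac12)^2}{\frac94-(U-\frac12)^2}
\ge\frac23+\frac{32}{27}Q.
\]
By \eqref{eq:assume}, $Q<\frac{27}{32}(c-\frac23)<0.0217$.
\end{proof}

Consider the two sets of points $p\in(0,1)$ defined by
\begin{equation}
\label{eq:both}
\RR_{[0,p]}(S)<c\qquad\text{and}\qquad\RR_{[p,1]}(S')<c,
\end{equation}
respectively. They are open, and by \eqref{eq:assume} they cover
$(0,1)$. Since $\RR_{[0,1]}(S\cup S')<c$, the first contains the points
near $1$ and the second contains the points near $0$. As $(0,1)$ is
connected, they intersect. Fix a $p$ satisfying both inequalities, and
define our teams by
\[
L=\{i:y_i\le p/2\},\qquad R=\{i:y_i\ge(1+p)/2\},
\]
with all other sensors in $M$. The pieces of $L$ and of $R$ form
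intervals $[0,X]$ and $[1-X',1]$, where $X\le U\le1-X'$. Let $a,a'$ be
the means of $X,X'$, and let $V,V'$ be their variances.

\begin{lemma}
\label{lem:two}
We have $a,a'>0$. The quantities
\[
v=a+a',\qquad s=v\Big(\frac Va+\frac{V'}{a'}\Big),\qquad
e=\frac{|a-a'|}{v},\qquad \xi=\frac{e^2}{1-e^2}
\]
satisfy $0.2<v<0.8$ and
\begin{equation}
\label{eq:budget}
s+0.11\,\xi\ \le\ v(1-v)-0.2222+2Q\ \le\ 0.0712.
\end{equation}
\end{lemma}

\begin{proof}
Write $u=\E U=\frac12+w$. Then $\E U^2=\frac14+w+Q$, and $0<u<1$
because $w^2\le Q$. Apply Lemma~\ref{lem:team} with $J=[0,p]$ and
$\mu=c/u$, to $L$ with $f(z)=p-z$ and to $S\setminus L$ with $f(z)=z$.
By \eqref{eq:both},
\[
c>2c-\frac{c^2}{u^2}\big(2pa-2\E X^2+\E U^2\big).
\]
Hence $2pa>2\E X^2+\gamma u^2-\E U^2$. This inequality and its mirror
image read
\begin{align*}
2pa&>2(a^2+V)+0.1111-Q+\gamma w^2+0.4444\,w,\\
2(1-p)a'&>2(a'^2+V')+0.1111-Q+\gamma w^2-0.4444\,w.
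\end{align*}
For every real $\theta$, completing the square gives
\begin{equation}
\label{eq:square}
\gamma w^2+0.4444\,w\theta\ge-0.0342\,\theta^2.
\end{equation}
Taking $\theta=\pm1$ shows that both right-hand sides above are
positive, so $a,a'>0$.

Multiply the two inequalities by $v/(2a)$ and $v/(2a')$, and add them.
Since $4aa'=v^2(1-e^2)$, applying \eqref{eq:square} with
$\theta=(a'-a)/v$ yields
\begin{align*}
v&>v^2+s+\frac{2(0.1111-Q-0.0342\,e^2)}{1-e^2}\\
 &=v^2+s+0.2222-2Q+2(0.0769-Q)\,\xi.
\end{align*}
Lemma~\ref{lem:one} and $v(1-v)\le\frac14$ now give \eqref{eq:budget}.
Finally, $s,\xi\ge0$ implies $v(1-v)>0.1788$, so $0.2<v<0.8$.
\end{proof}

\subsection{Analysis of Three Teams}

We keep the teams $L,M,R$ but move the split point, so as to balance
$L$ against $R$. Let $d=(v-\frac37)^+$.

\begin{lemma}
\label{lem:outer}
There is a point $q\in(0,1)$ such that, for every real $\alpha$, both
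$\RR_{[0,q]}(L)$ and $\RR_{[q,1]}(R)$ are at least
\[
2\alpha v-\alpha^2\big(2v-v^2+s+1.805\,d^2\big).
\]
\end{lemma}

\begin{proof}
Put
\[
\eta=\frac{v^2V/a^2-s}{2v},\qquad q=\frac av(1-\eta),
\]
and define $\eta',q'$ in the same way from $a',V'$. The definition of
$s$ gives $a\eta+a'\eta'=0$, so $q+q'=1$. Since $vV/a\le s$,
inequality \eqref{eq:budget} implies
\[
2v\eta\le s\,\frac{a'}{a}\le s\,\frac{1+e}{1-e}
\le\frac{0.0712-0.1812\,e^2}{(1-e)^2}\le0.12.
\]
The last step holds because $0.3012\,e^2-0.24\,e+0.0488$ has negative
discriminant. Thus $\eta\le0.06/v<1$, and likewise for $\eta'$. Hence
$q,q'>0$.

Apply Lemma~\ref{lem:team} to $L$ with $J=[0,q]$ and
$f(z)=r_J(z)=q-z+(2z-q)^+$. Because
$(X-q/2)^+\le|X-\min\{a,q/2\}|$,
\begin{align*}
\E\int_0^X2f(z)\,dz
&=\E\Big[2qX-X^2+2\big((X-q/2)^+\big)^2\Big]\\
&\le2qa-a^2+V+\tfrac12\big((2a-q)^+\big)^2\\
&=\frac{a^2}{v^2}\Big[2v-v^2+s+\tfrac12\big((2v-1+\eta)^+\big)^2\Big].
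\end{align*}
The convex function $v\mapsto2v-1+0.06/v$ is negative at $0.2$ and at
$\frac37$, and its value at $0.8$ is $0.675<1.9\,(0.8-\frac37)$.
Therefore $(2v-1+\eta)^+\le1.9\,d$. Taking $\mu=\alpha v/a$ proves the
bound for $L$. The bound for $R$ is its mirror image, as $[q,1]$ has
length $q'$.
\end{proof}

\begin{lemma}
\label{lem:middle}
For every real $\beta$,
\[
\RR_{[0,1]}(M)\ge2\beta(1-v)-\beta^2\Big(\frac32-2v+\frac{v^2}{2}-2Q
+\frac58s+0.128\,\xi+\frac{d^2}{2}\Big).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:team} with $J=[0,1]$ and $\mu=\beta$, to
$M\cap S$ with $f(z)=1-z$ and to $M\cap S'$ with $f(z)=z$. The pieces
have expected total length $1-v$, and
\[
\E\Big[\int_X^U2(1-z)\,dz+\int_U^{1-X'}2z\,dz\Big]
=\frac32-2v-2Q+\frac{v^2(1+e^2)}2+V+V'.
\]
Using $e\le\frac14+e^2$, $e^2\le\xi$ and $s\le0.0712$, we get
\[
V+V'\le\frac{\max\{a,a'\}}{v}\,s=\frac{1+e}{2}\,s
\le\frac58s+0.0356\,\xi.
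\]
For $e>0$, Cauchy--Schwarz gives
$v^2\le(\frac37+d)^2\le\frac{9/49}{1-e^2}+\frac{d^2}{e^2}$. So
$v^2e^2\le\frac9{49}\xi+d^2$, which also holds for $e=0$. The lemma
follows from $\frac9{98}+0.0356<0.128$.
\end{proof}

\subsection{Putting the Bounds Together}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\Lambda$ be the value of the schedule with teams $L,M,R$ and split
point $q$. Add the bounds of Lemmas~\ref{lem:outer}
and~\ref{lem:middle} with $\alpha=0.57$ and $\beta=0.77$. The terms
$s$, $\xi$ and $d^2$ are subtracted with coefficients $0.6954625$,
$0.0758912$ and $0.8828945$. Hence
\[
\Lambda\ge0.65065+0.136\,v+0.02845\,v^2+1.1858\,Q
-0.696\,(s+0.11\,\xi)-0.883\,d^2.
\]
By \eqref{eq:budget} and then Lemma~\ref{lem:one},
\begin{align*}
\Lambda&\ge0.8053012-0.2062\,Q-0.56\,v+0.72445\,v^2-0.883\,d^2\\
&\ge0.8008-0.56\,v+0.7244\,v^2-0.883\,d^2.
\end{align*}
For $v\le\frac37$ we have $d=0$, and the last expression is at least
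\[
0.8008-\frac{0.56^2}{4\cdot0.7244}>0.6925.
\]
On $[\frac37,0.8]$ it is a concave function of $v$, which exceeds
$0.6925$ at $\frac37$ and $0.694$ at $0.8$. In both cases
$\Lambda>0.6925>c$, contradicting \eqref{eq:assume}.
\end{proof}

The teams in this proof depend on the given schedule. The algorithm
finds nearly as good teams by the usual rounding technique for
knapsack problems.

\begin{theorem}
\label{thm:main}
\sosc has a deterministic polynomial-time $\frac{13}{9}$-approximation
algorithm, which uses $O(n^3)$ arithmetic operations.
\end{theorem}

\begin{proof}
Let $K=200000$, and consider a three-team schedule of value
$\Lambda\ge B$. By symmetry let its split point be $p\le\frac12$. Round
$p$ down to a multiple of $1/K$. The radii in $L$ do not grow. Those in
$R$ are at least $\frac14$, so they grow by a factor of at most
$1+4/K$. If $p$ becomes $0$, put all sensors in $M$. Thus some
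three-team schedule with split point in $\{1/K,\dots,(K-1)/K\}$ has
value at least $(1-4/K)\Lambda$.

The algorithm tries each such split point $p$. According to its team,
sensor $i$ contributes one of the vectors
\[
\Big(\frac{b_i}{r_{[0,p]}(x_i)},\,0\Big),\qquad
\Big(\frac{b_i}{r_{[0,1]}(x_i)},\,\frac{b_i}{r_{[0,1]}(x_i)}\Big),
\qquad\Big(0,\,\frac{b_i}{r_{[p,1]}(x_i)}\Big),
\]
and the value is the smaller coordinate of the sum. Round all entries
down to multiples of $B/(Kn)$. This loses at most $B/K\le\Lambda/K$.
All radii are at least $1/(2K)$, so each coordinate of a sum is at most
$2KB$, and there are $O(K^4n^2)$ possible rounded sums. Dynamic
programming over the sensors finds the attainable ones, and we output
the best schedule found. Its value is at least $(1-5/K)\Lambda$.

The restriction $\Lambda\ge B$ is harmless, since \rr is a three-team
schedule of value at least $B$. By Theorem~\ref{thm:structure}, the
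output has lifetime at least $(1-5/K)\opt/\gamma\ge\frac9{13}\opt$.
\end{proof}

\section{Approximation Schemes}
\label{sec:schemes}

Let $P\subset[0,1]$ be a finite set containing $0$ and $1$. For each
sensor $i$ and each interval $J=[p,q]$ with $p<q$ in $P$, create an arc
from $p$ to $q$ carrying flow $\varphi_{i,J}\ge0$. Let $\LP(P)$ be the
maximum value of a flow from $0$ to $1$ subject to
\[
\sum_Jr_J(x_i)\,\varphi_{i,J}\le b_i\qquad\text{for every }i.
\]
This is the flow view of~\cite{BPV}, with batteries shared among arcs.

A feasible flow gives a \strip schedule whose lifetime is its value.
Decompose the flow into paths and run each path for a time equal to its
weight. A sensor that occurs more than once on a path uses the largest
of its radii. Conversely, a cover by intervals with endpoints in $P$
can be trimmed to a path, and trimming $J$ does not increase $r_J$.

\subsection{Strip Cover}

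With this program, standard geometric rounding is enough.

\begin{theorem}
\label{thm:fptas}
\strip has an FPTAS.
\end{theorem}

\begin{proof}
Let $\eps$ be the reciprocal of a positive integer. Allow sensor $i$
the radii $\frac{\eps b_i}{2B}(1+\eps)^j$, for $j=0,1,\dots$, up to the
first one that is at least $1$. Let $P$ consist of $0$, $1$ and the
endpoints of these ranges that lie in $[0,1]$. The program has size
polynomial in $1/\eps$ and the input length.

Take a schedule of lifetime $T\le2B$ and, during $[0,T]$, round each
radius up to an allowed one. Sensor $i$ then spends at most
$(1+\eps)b_i+T\eps b_i/(2B)\le(1+2\eps)b_i$. Compressing time by the
factor $1+2\eps$ shows that $\LP(P)\ge\opt^*/(1+2\eps)$.
\end{proof}

\subsection{Reduction to a Fixed Grid}

To round the flow to a \sosc schedule, we need a set $P$ whose size
does not depend on the instance. We obtain one from shifted grids, in
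the spirit of~\cite{HM}, averaged over many scales.

\begin{lemma}
\label{lem:grid}
Let $k\ge1$ be an integer, $N=4^{k+1}$ and $P=\{0,1/N,\dots,1\}$. Then
$\LP(P)\ge\opt^*/(1+23/k)$.
\end{lemma}

\begin{proof}
Consider one cover of $[0,1]$, with radii $\rho_i$. Choose $h$
uniformly from $\{2^{-2},\dots,2^{-k-1}\}$ and $\theta$ uniformly from
$[0,h)$. Call the points of $(\theta+h\mathbb Z)\cap[h,1-h]$
\emph{samples}. The first sample lies in $[h,2h]$ and the last lies in
$[1-2h,1-h]$.

Keep only the sensors whose range contains a sample. Increase the
radius of each by $h/2$, or by $2h$ if its range contains the first or
last sample. The new ranges cover $[0,1]$. Clip them to $[0,1]$ and
round their endpoints outward to $P$, which costs at most $1/N$ more in
radius.

Fix a sensor of radius $\rho>0$, and put $\lambda=2\rho$. Given $h$, it
is kept with probability at most $\min\{1,\lambda/h\}$. Let $\chi(h)$
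indicate whether its range meets $[h,2h]\cup[1-2h,1-h]$. Given $h$, its
expected new radius is at most
\[
\rho\Big(1+\min\Big\{\frac\lambda h,\frac h\lambda\Big\}
+3\chi(h)\min\Big\{1,\frac h\lambda\Big\}+\frac2{hN}\Big).
\]
We sum the last three terms in the parentheses over the $k$ values of
$h$. The first sums to at most $4$, by two geometric series, and the
third sums to at most $1$. For the second, the values $h\le\lambda$
contribute at most $6$. If $h>\lambda$ and the range meets $[h,2h]$,
its right endpoint lies in $[h,3h)$, which is possible for at most two
values of $h$. The same holds at the other end, so the values
$h>\lambda$ contribute at most $12$.

The expected new radius is therefore at most $(1+23/k)\rho$. Apply this
to every cover in a \strip schedule, average the resulting paths, and
compress time by the factor $1+23/k$.
\end{proof}

\subsection{Set Once Strip Cover with Small Batteries}

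\begin{theorem}
\label{thm:asym}
For every integer $k\ge1$, one can compute a \sosc schedule of lifetime
at least
\[
\frac{\opt^*}{1+23/k}-2^{8k+10}\,b_{\max}
\]
in time polynomial in $2^k$ and the input length.
\end{theorem}

\begin{proof}
Take a basic optimal solution of the program in Lemma~\ref{lem:grid}.
We count its positive variables as in~\cite{LST}. There are $n$ battery
constraints and $N-1$ conservation constraints, so at most $n+N-1$
variables are positive, slacks included. Each battery constraint has a
positive variable of its own. Hence fewer than $N$ sensors carry flow
on more than one arc.

Put $D=2Nb_{\max}$. Every radius $r_J(x_i)$ is at least $1/(2N)$, so
$D$ bounds both the duration $b_i/r_J(x_i)$ and the total flow of any
sensor. Let $S_J$ be the set of sensors that carry flow on $J$ and
nowhere else, and let $\varphi_J=\sum_i\varphi_{i,J}$. The sets $S_J$
are disjoint, and $\RR_J(S_J)\ge\varphi_J-ND$.

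Decompose the flow $(\varphi_J)$ into at most $N^2$ paths $\pi$, with
weights $w_\pi$. Give the paths consecutive time windows of lengths
$(w_\pi-(N+1)D)^+$, and drop those with empty windows. For each
remaining path and each $J$ on it, draw unused sensors from $S_J$ until
they can cover $J$ for the whole window by taking turns. Their
durations sum to at most $w_\pi-ND$. If $J$ is used at all, these
bounds sum to at most $\varphi_J-ND$, so the supply suffices.

Each sensor is set once, and the lifetime is at least
$\LP(P)-N^2(N+1)D\ge\LP(P)-4N^4b_{\max}$.
\end{proof}

\begin{corollary}
For fixed $\eps>0$, \sosc has a polynomial-time
$(1+\eps)$-approximation on each of the following classes of instances:
\begin{enumerate}
\item those with $b_{\max}\le\delta B$, for a suitable
      $\delta=2^{-O(1/\eps)}$;
\item those with $b_{\max}\le\kappa\min_i b_i$, for any fixed $\kappa$.
\end{enumerate}
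The degree of the polynomial depends on neither $\eps$ nor $\kappa$.
\end{corollary}

\begin{proof}
It suffices to obtain lifetime $(1-2\eps)\opt$ when $1/\eps$ is an
integer. Put $k=23/\eps$ and $\delta=\eps\,2^{-8k-10}$. The first claim
follows from Theorem~\ref{thm:asym} and $B\le\opt\le\opt^*$.

In the second class $b_{\max}\le\kappa B/n$, so we may assume
$n<\kappa/\delta$. Then the number of radii allowed in the proof of
Theorem~\ref{thm:fptas} is bounded in terms of $\eps$ and $\kappa$.
Rounding the radii of a \sosc schedule up to allowed ones loses a
factor of at most $1+2\eps$, by the same calculation. Try every choice
of allowed radii and every order of the sensors, starting each sensor
at the lifetime achieved by its predecessors (at $0$ if they give no
coverage).

To see that some order works, take a schedule with these radii and
lifetime $T$. Number the sensors so that $\tau_1\le\dots\le\tau_n$, and
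put $\tau_{n+1}=\infty$. Let $\tau'_j$ be the lifetime that our rule
achieves with the first $j-1$ sensors. Suppose $j$ is the first index
with $\tau'_j<\min\{\tau_j,T\}$. Then
$\tau_i\le\tau'_i\le\tau'_j$ for all $i<j$. Just after time $\tau'_j$,
the original schedule covers $[0,1]$ with sensors $i<j$, and these are
active in our schedule too. This contradicts the definition of
$\tau'_j$. Hence $\tau'_{n+1}\ge T$.
\end{proof}

\section{Discussion and Open Problems}

The ratio $\frac32$ can be beaten for both problems. For \strip, the
FPTAS cannot be made exact unless $\mathrm P=\mathrm{NP}$. For \sosc
with arbitrary batteries we obtain $\frac{13}{9}$, and we do not know
whether an approximation scheme exists. By Theorem~\ref{thm:asym}, the
instances that remain are those in which some sensor holds a
non-negligible share of the charge.

We do not claim that our analysis of three teams is tight, and more
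teams may give a better ratio. The constant hidden in the running time
of Theorem~\ref{thm:main} is very large, so a direct rule for choosing
the teams would also be of interest.

\end{document}
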